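\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\FB}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{An Exact Stein Goodness-of-fit Test\\ for the Fisher-Bingham Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein tests compare directional data with one unnormalized density, but in practice the parameters of that density are unknown. We construct tests for the entire Fisher-Bingham family whose finite-sample type-I error equals the nominal level in every dimension $d$ and at every parameter value. They rest on a parameter-free Stein operator acting on five observations, and on resampling five observations given their sufficient statistic. Our main theorem is a dimension-free spectral gap for this resampling step. It holds at regular models, meaning those with parameters of size $O(d)$ and log-Sobolev constant $O(1/d)$. Against a given alternative within a fixed Hellinger distance of a regular model, an exact test then needs only a constant factor more data than a test that knows the closest null distribution. Against bounded log-density perturbations of regular models that are close to polynomials of degree $L\ge3$, a single kernel test attains the minimax sample size $d^{L/2}/\varepsilon^2$ for every $L$, where $\varepsilon$ is the separation. For $L=3$ and fixed $\varepsilon$, this is of smaller order than the number of unknown parameters.
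\end{abstract}

\section{INTRODUCTION}

Unit vectors arise as measured directions in the earth and life sciences, and as normalized feature vectors in text and image analysis. A basic model for such data on $\Sp^{d-1}\subset\R^d$ is the Fisher-Bingham family \cite{kent,mardia},
\begin{equation}\label{eq:fb}
q(x)\propto\exp(x^\top Ax+b^\top x).
\end{equation}
It has about $d^2/2$ parameters, and no closed form is available for its normalizing constant. Xu and Matsuda \cite{xu} used Stokes' theorem to carry the kernel Stein tests of \cite{chw,liu} to the sphere. Their test requires neither the normalizing constant nor samples from the model. Its null hypothesis is a single density, and its calibration is asymptotic.

A user of \eqref{eq:fb} usually wants to know whether \emph{some} choice of $A$ and $b$ fits. Recent tests of such composite hypotheses fit the model and then account for the fitting asymptotically. See \cite{key,bruck} for kernel tests and \cite{ebner,qu,edelmann} for spheres and other manifolds. Their guarantees concern a fixed model as the sample size $n$ grows. Ignoring the fitting makes the wild bootstrap conservative \cite{key}.

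The classical route to an exact level is to condition on the sufficient statistic. For \eqref{eq:fb} this meets two difficulties. First, a count of equations suggests that about $d/2$ observations must move together to keep that statistic fixed. Second, conditioning separately within small groups of observations might discard almost all evidence against the model. We show that groups of five suffice in every dimension, and that near regular models they retain a fixed fraction of the evidence. In detail:
\begin{itemize}
\item We give an explicit Stein operator on five observations that contains neither $A$ nor $b$ and characterizes the family among all densities (Theorem \ref{th:stein}). The associated resampling step makes the wild bootstrap exact, with no condition on $A$, $b$ or $d$ (Theorem \ref{th:level}).
\item We prove a dimension-free spectral gap at models with parameters of size $O(d)$ and log-Sobolev constant $O(1/d)$ (Theorem \ref{th:gap}). For a given alternative in a fixed Hellinger neighborhood of these models, the unknown parameters therefore cost only a constant factor in sample size (Theorem \ref{th:simple}).
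\item For bounded log-density perturbations of these models that are close to polynomials, we obtain exact tests of minimax optimal order, both as the dimension grows and as the degree grows (Theorem \ref{th:minimax}).
\end{itemize}

\paragraph{Paper Outline}
Section \ref{sec:back} fixes notation and reviews conditional tests. Section \ref{sec:op} constructs the operator, and Section \ref{sec:gap} proves the spectral gap. Section \ref{sec:test} treats level and power. Section \ref{sec:conc} states the limits of the results.

\section{BACKGROUND}\label{sec:back}

\subsection{Fisher-Bingham Distributions}
Let $d\ge2$. Densities are taken with respect to the uniform probability measure $\sigma$. Let $\Pol_L$ be the space of polynomials of degree at most $L$ restricted to the sphere, with $\Pol_{-1}=\{0\}$. The family \eqref{eq:fb} is $\FB=\{q:\log q\in\Pol_2\}$. We write
\[
H(p,q)=\|\sqrt p-\sqrt q\|_{L^2(\sigma)},\qquad H(p,\FB)=\inf_{q\in\FB}H(p,q),
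\]
and $\dist_q$ for distance in $L^2(q)$. For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of the entries.

For $K\ge4$, call $q\in\FB$ \emph{$K$-regular} if it has the form \eqref{eq:fb} with $A$ symmetric and
\begin{equation}\label{eq:reg}
\|A\|_{\rm op}+|b|\le Kd,\qquad \Ent_q(f^2)\le\frac Kd\,\E_q|\nabla f|^2\quad\text{for all smooth }f.
\end{equation}
The uniform density is $4$-regular. By the Bakry-\'Emery criterion and the bounded perturbation principle \cite{bgl}, every $q$ with
\[
2\{\lambda_{\max}(A)-\lambda_{\min}(A)\}+|b|\le(1-\eta)d,\qquad \eta>0,
\]
is $K$-regular with $K$ depending only on $\eta$. For fixed $d$, every bounded set of parameters is $K$-regular for some $K$.

\subsection{Conditional Tests and Collisions}
Exact conditional tests for the von Mises distribution on the circle appear in \cite{lockhart}. Besag and Clifford \cite{besag} showed how to keep an exact level with a Markov chain that has not mixed. Barber and Janson \cite{barber} review this area and treat approximate sufficiency. The closest antecedent of our resampling step is due to Diaconis, Holmes and Shahshahani \cite{dhs}, who update five real observations while fixing four power sums. There the block size is one more than the number of constraints. Here it stays at five while the number of constraints grows like $d^2$.

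Updates that conserve first and second moments are called collisions in kinetic theory. Their spectral gaps are well understood for Kac's model, whose equilibria are Gaussian \cite{ccl,cgl}. That analysis uses explicit eigenfunctions, which we do not have for \eqref{eq:fb}. We solve a Stein equation instead.

\section{STEIN'S OPERATOR FOR THE WHOLE FAMILY}\label{sec:op}

From now on all observations are multiplied by $\sqrt d$, so that $|x|^2=d$. In the rescaled variables, \eqref{eq:reg} reads $\|A\|_{\rm op}+|b|/\sqrt d\le K$ and $\Ent_q(f^2)\le K\E_q|\nabla f|^2$. We write $\nabla=(\partial_1,\dots,\partial_d)$ for the tangential gradient and $D$ for the Euclidean derivative.

\subsection{Five-point Collisions}
For a block $X=(x_0,\dots,x_4)\in\R^{d\times5}$, put
\[
T(X)=\Big(\sum_ix_i,\ \sum_ix_ix_i^\top\Big),\qquad g^\oplus(X)=\sum_ig(x_i).
\]
Let $\Pi$ be conditional expectation given $T$ under $\sigma^{\otimes5}$. For $q\in\FB$ the density $q^{\otimes5}$ is a function of $T$, so $\Pi$ is also conditional expectation under $q^{\otimes5}$. A \emph{collision} of $X$ is a fresh draw $X'$ from the conditional law given $T(X)$.

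This draw has a description that does not involve $d$. The level sets of $T$ in $\R^{d\times5}$ are the orbits of the group $\{U\in O(5):U\mathbf1=\mathbf1\}$, which preserves Lebesgue measure. Averaging over the group and applying the coarea formula gives $X'=XU$, where $U$ has Haar measure conditioned on $U^\top X^\top XU$ having constant diagonal. That is, $U$ lies on a two-dimensional surface, with density proportional to the reciprocal Jacobian of four constraints. A collision thus costs $O(d)$ operations and one draw from a law determined by a $5\times5$ matrix. We assume that this draw is made exactly.

\subsection{Tetrahedral Coordinates}
Write $x=x_0$ and call $x_1,\dots,x_4$ the \emph{partners}. Let $(\epsilon_{jl})$ be the matrix with rows $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. Set
\[
y_0=\frac14\sum_{j=1}^4x_j,\qquad y_l=\frac12\sum_{j=1}^4\epsilon_{jl}x_j\quad(l=1,2,3).
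\]
Then $T=(x+4y_0,\ xx^\top+4y_0y_0^\top+\sum_{l=1}^3y_ly_l^\top)$. For cyclic permutations $(l,l',l'')$ of $(1,2,3)$, define linear vector fields by
\[
Y_lx=y_l,\quad Y_ly_0=-y_l/4,\quad Y_ly_l=y_0-x;\qquad O_ly_{l'}=y_{l''},\quad O_ly_{l''}=-y_{l'},
\]
with all other coordinates held fixed. These are the generators of the group above. They have zero divergence and annihilate $T$. Put
\[
\zeta_l=\frac{x\cdot y_l}{\sqrt d},\qquad F_l=\frac{2y_0\cdot y_l+y_{l'}\cdot y_{l''}}{\sqrt d}=\frac1{2\sqrt d}\sum_{j=1}^4\epsilon_{jl}|x_j|^2,\qquad J_{kl}=O_lF_k .
\]
The $3\times3$ matrix $J$ depends only on the partners. Suppose they form a centered rectangle that is not a square, so that $y_0=y_3=0$ and $y_1\perp y_2$. Then $\sqrt d\,J=\mathrm{diag}(-|y_2|^2,|y_1|^2,|y_2|^2-|y_1|^2)$ is invertible. By analyticity, $\det J\ne0$ almost everywhere.

\subsection{The Operator}
On $\{\det J\ne0\}$ define
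\begin{equation}\label{eq:V}
V=\zeta_2Y_1-\zeta_1Y_2+\sum_{l=1}^3o_lO_l,\qquad o=-J^{-1}(\zeta_2Y_1F-\zeta_1Y_2F).
\end{equation}
This field annihilates $T$, $|x|^2$ and $F$, and hence every $|x_i|^2$. It is therefore tangent to every product of spheres. Its divergence there equals its Euclidean divergence, which is $\dv V=\sum_lO_lo_l$ because $Y_1\zeta_2=Y_2\zeta_1$. For smooth $\psi$ supported in $\{\det J\ne0\}$, let
\[
\A\psi=V\psi+\psi\dv V .
\]

Let $Rg=(\nabla g\,x^\top-x\,\nabla g^\top)/\sqrt d$ be the matrix of derivatives of $g$ along coordinate rotations. We will repeatedly use two consequences of \eqref{eq:V}:
\begin{equation}\label{eq:key}
\begin{gathered}
V\{g(x)\}=y_1^\top Rg(x)\,y_2;\\
\text{for fixed partners, $Vx_1,\dots,Vx_4$ and $\dv V$ have degree at most 2 in $x$.}
\end{gathered}
\end{equation}

\begin{Theorem}[Stein's operator for $\FB$]\label{th:stein}
We have $\Pi\A\psi=0$ for every $\psi$. For any density $p$ the following are equivalent: {\rm(i)} $p\in\FB$; {\rm(ii)} $p^{\otimes5}$ is almost everywhere a function of $T$; {\rm(iii)} $\E_{p^{\otimes5}}[\A\psi]=0$ for all $\psi$.
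\end{Theorem}

\begin{proof}
By Stokes' theorem, $\int h(T)\A\psi\,{\rm d}\sigma^{\otimes5}=-\int\psi\,V\{h(T)\}\,{\rm d}\sigma^{\otimes5}=0$ for smooth $h$. This proves the first claim and (ii)$\Rightarrow$(iii). The implication (i)$\Rightarrow$(ii) is clear.

Assume (iii), and take $\psi=g(x)\chi$ with $\chi$ a function of the partners. By \eqref{eq:key},
\[
\E_p\langle\Omega_\chi,Rg\rangle+\E_p[Q_\chi g]=0,\qquad \Omega_\chi=\tfrac12\E_{p^{\otimes4}}[\chi(y_1y_2^\top-y_2y_1^\top)],
\]
for some $Q_\chi\in\Pol_2$. The matrices $\Omega_\chi$ span all antisymmetric matrices. Otherwise $y_1^\top\theta y_2$ would vanish on a set of positive measure for some antisymmetric $\theta\ne0$. It would then vanish identically, which rectangles rule out.

Thus $R_{ab}p=Q_{ab}p$ in the sense of distributions, with $Q_{ab}\in\Pol_2$. Rotations span every tangent space, so iterating this equation shows that $p$ is smooth. By uniqueness for linear differential equations, $p$ has no zeros. Hence $R_{ab}\log p\in\Pol_2$. Each $R_{ab}$ preserves the degree of a spherical harmonic, so the components of $\log p$ of degree at least three are rotation invariant. They therefore vanish.
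\end{proof}

There is no such vector field on four observations. At a generic quadruple, a field preserving the two sums has the form $\sum_lo_lO_l$, and tangency forces $Jo=0$.

\section{COLLISION DISCREPANCY}\label{sec:gap}

Define the collision discrepancy of a density $p$ by
\[
\CD(p)=\big\|(1-\Pi)\sqrt{p^{\otimes5}}\big\|_{L^2(\sigma^{\otimes5})}.
\]
By Theorem \ref{th:stein} it vanishes exactly on $\FB$. To bound it from below, we show that for each $g\perp\Pol_2$ some $\A\psi$ is well correlated with $g^\oplus$.

In Sections 4.1 and 4.2, $q$ is $K$-regular and $d\ge d_0(K)$. The symbol $\lesssim$ hides constants that depend only on $K$, and on the degree or moment order when one appears. Expectations, orthogonality and the $L^2$ norm $\|\cdot\|$ refer to $q$ or its powers. We put $\|f\|_W^2=\|f\|^2+\|\nabla f\|^2$, with $\nabla$ applied entrywise.

\subsection{Estimates for One Observation}
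Let
\[
m=\E x,\quad \tx=x-m,\quad \Sigma=\E\tx\tx^\top,\quad \Lambda=\E xx^\top/d,\quad P=I-xx^\top/d .
\]
The log-Sobolev inequality makes Lipschitz functions sub-Gaussian and gives the Poincar\'e inequalities $\|f-\E f\|_{L^s}\lesssim\|\nabla f\|_{L^s}$ for $s\ge2$ \cite{bgl}. We record two consequences.
\begin{itemize}
\item[(M)] Linear forms in $\tx$ or in $\tx\tx^\top-\Sigma$ have $L^s$ norm bounded by a constant times the Euclidean norm of their coefficients. By conditioning and Minkowski's inequality, so do multilinear forms in independent copies of these variables.
\item[(U)] If $h$ is $O(1)$-Lipschitz and $\|h\|\lesssim1$, then $\|hf\|\lesssim\|f\|_W$. Indeed, $\lambda\E h^2f^2\le\Ent(f^2)+\|f\|^2\log\E e^{\lambda h^2}$, and we take $\lambda>0$ small.
\end{itemize}

Integration by parts on the sphere reads $\E\nabla f=\E[zf]$, where
\[
z=\kappa x-2Ax-b,\qquad \kappa=\{d-1+x\cdot(2Ax+b)\}/d .
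\]
Here $|\kappa|\lesssim1$ and $|\nabla\kappa|\lesssim d^{-1/2}$. So $z$ is $O(1)$-Lipschitz, $|z|\lesssim\sqrt d$, and
\begin{equation}\label{eq:z}
z\cdot x=d-1,\qquad \E z=0,\qquad \E z\tx^\top=\E P=I-\Lambda .
\end{equation}
For a vector function $v$ let $\delta v=\sum_a(\partial_a-z_a)v_a$. Then $\E[\nabla f\cdot v]=-\E[f\delta v]$ and $\delta v=\delta(Pv)$. For a tangent field $w$ with covariant derivative $\nabla^cw$, the integrated Bochner identity is
\begin{equation}\label{eq:boch}
\E(\delta w)^2=\E\big[\tr\{(\nabla^cw)^2\}+(\mathrm{Ric}-\mathrm{Hess}\log q)(w,w)\big].
\end{equation}
The tensor $\mathrm{Ric}-\mathrm{Hess}\log q$ has operator norm $O(1)$, and differentiating $Pv$ gives $\|Pv\|_W\lesssim\|v\|_W$. Hence
\begin{equation}\label{eq:div}
\|\delta v\|\lesssim\|v\|_W .
\end{equation}

\begin{Lemma}\label{lem:cov}
There is $c=c(K)>0$ such that $|m|^2\le(1-c)d$, $cI\preceq\Sigma\preceq c^{-1}I$, and the two largest eigenvalues of $\Lambda$ sum to at most $1-c$. The vector $r=\Sigma z-\tx$ is $O(1)$-Lipschitz and satisfies $\|r\|\lesssim1$.
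\end{Lemma}

\begin{proof}
The upper bound on $\Sigma$ is part of (M). By \eqref{eq:z}, $(d-1)^2\le\|z\|^2\tr\Sigma\lesssim d(d-|m|^2)$. This bounds $|m|$, and for large $d$ it bounds the eigenvalues of $\Lambda=(mm^\top+\Sigma)/d$. For a unit vector $e$ we have $c\le\E[(e\cdot z)(e\cdot\tx)]\lesssim\|e\cdot\tx\|$, which bounds $\Sigma$ from below.

The function $z$ differs from an affine function by $(\kappa-\E\kappa)x$, whose norm is $O(1)$. So $z$ is within $O(1)$ of its orthogonal projection on affine functions, which is $(I-\Lambda)\Sigma^{-1}\tx$. Finally $\|\Lambda\Sigma^{-1}\tx\|\lesssim|\Lambda|\le\tr\Lambda=1$.
\end{proof}

\begin{Lemma}\label{lem:poly}
Let $h\in\Pol_L$ and $d\ge d_0(K,L)$. Then $h$ is the restriction of a polynomial $\hat h$ of degree at most $L$ with $\|D\hat h\|\lesssim\|h\|$. Moreover, $h-\langle\theta,x^{\otimes L}\rangle\in\Pol_{L-1}$ for some tensor $\theta$ with $|\theta|\lesssim\|h\|$.
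\end{Lemma}

\begin{proof}
We use induction on $L$, the case $L=0$ being trivial. Take an extension $\hat h$ and let $v=D\hat h$ on the sphere. Adding $(|x|^2-d)\lambda(x)/2$ to $\hat h$, where $\lambda$ has degree at most $L-2$, adds $\lambda x$ to $v$. So we may arrange that $x\cdot v\perp\Pol_{L-2}$.

By induction, $v$ has an extension $\hat v$ of degree at most $L-1$ with $\|D\hat v\|\lesssim\|v\|$. In particular $\|v\|_W\lesssim\|v\|$. Now
\[
x\cdot v=m\cdot v+\tr(\Sigma D\hat v)-x^\top\Sigma(D\hat v)x/d-\delta(\Sigma v)-r\cdot v .
\]
The trace lies in $\Pol_{L-2}$. The last three terms have norm $O(\|v\|)$, by \eqref{eq:div} and (U). Thus $\|x\cdot v\|\le(|m|+O(1))\|v\|$, and for large $d$ Lemma \ref{lem:cov} gives
\[
\|v\|^2\lesssim\|v\|^2-\|x\cdot v\|^2/d=\E[\nabla h\cdot v]=-\E[h\delta v]\lesssim\|h\|\|v\|.
\]
This is the first claim. For the second, note that $h-x\cdot v/L\in\Pol_{L-1}$, and apply the induction hypothesis to each entry of $v$.
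\end{proof}

\subsection{Solving Stein's Equation}
The first step converts $g$ into an antisymmetric matrix function that is orthogonal to quadratics.

\begin{Lemma}\label{lem:phi}
For smooth $g\perp\Pol_2$ there is a smooth antisymmetric matrix function $\varphi$, with entries orthogonal to $\Pol_2$, such that $\|\varphi\|_W\lesssim\|g\|$ and $\E\langle\varphi,Rg\rangle\ge\|g\|^2$.
\end{Lemma}

\begin{proof}
Solve the elliptic equation $\delta\nabla h=-g$ and put $u_0=\nabla h$. The Poincar\'e inequality and \eqref{eq:boch} give $\|u_0\|_W\lesssim\|g\|$. For quadratic $Q$ we have $\E[u_0\cdot DQ]=\E[gQ]=0$. So $\E u_0=0$, and $\E u_0x^\top$ is antisymmetric. By (M) its norm is $O(\|g\|)$.

We remove this antisymmetric moment with a divergence-free field. For an antisymmetric matrix $\Omega$, let $u_\Omega$ have entries $\delta(P\Omega Pe_b)$, $b=1,\dots,d$. Direct differentiation gives $u_\Omega=P\Omega z-\Omega x/d$. Thus $u_\Omega$ is tangent and $\|u_\Omega\|_W\lesssim|\Omega|$. For every vector function $w$,
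\[
\E[u_\Omega\cdot w]=-\E\sum_{a,b}(P\Omega P)_{ab}\,\partial_aw_b .
\]
Taking $w$ to be a gradient, a constant and a linear map gives, in turn,
\[
\delta u_\Omega=0,\qquad \E u_\Omega=0,\qquad \E u_\Omega x^\top=\Omega-\Lambda\Omega-\Omega\Lambda .
\]
By Lemma \ref{lem:cov}, the last map has a bounded inverse on antisymmetric matrices. We can therefore choose $\Omega$ so that the tangent field $u=u_0-u_\Omega$ has entries orthogonal to $\Pol_1$, with $\delta u=-g$ and $\|u\|_W\lesssim\|g\|$.

Let $\varphi_0=(uz^\top-zu^\top)/\sqrt d$. Then $\|\varphi_0\|_W\lesssim\|g\|$, and by \eqref{eq:z},
\[
\E\langle\varphi_0,Rg\rangle=2(1-1/d)\,\E[u\cdot\nabla g]=2(1-1/d)\|g\|^2.
\]
Let $\varphi_1$ be the entrywise projection of $\varphi_0$ on $\Pol_2$. For $Q\in(\Pol_2)^d$, extended as in Lemma \ref{lem:poly},
\[
\E[u_b\,z\cdot Q]=\E[\nabla u_b\cdot Q]+\E[u_b\tr D\hat Q]-\E[u_b\,x^\top(D\hat Q)x/d].
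\]
The middle term vanishes because $\tr D\hat Q$ is affine. The other two are $O(\|u_b\|_W\|Q\|)$. Hence the projection of $u_bz$ has norm $O(\|u_b\|_W)$. Summing squares over $b$ and using Lemma \ref{lem:poly} again gives $\|\varphi_1\|_W\lesssim\|\varphi_1\|\lesssim d^{-1/2}\|g\|$. By \eqref{eq:div},
\[
|\E\langle\varphi_1,Rg\rangle|=2\,|\E[g\,\delta(\varphi_1x/\sqrt d)]|\lesssim d^{-1/2}\|g\|^2 .
\]
For large $d$, $\varphi=\varphi_0-\varphi_1$ has the required properties.
\end{proof}

Next we control the coefficients of $V$. Let $\G$ be the space of functions $d^{-1/2}\sum_{i,j}w_{ij}\,x_i\cdot x_j$, where $w$ is a symmetric $5\times5$ matrix with $\tr w=\mathbf1^\top w\mathbf1=0$. Let $\G_0$ be the subspace that does not involve $x_0$. The fields $Y_l$ and $O_l$ act on $w$ by commutators and preserve $\G$. The $O_l$ also preserve $\G_0$ and the span of the $\zeta_l$. The entries of $F$ and $J$ lie in $\G_0$.

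On the product of spheres, an element of $\G$ equals
\begin{equation}\label{eq:gram}
\sum_{i\ne j}w_{ij}(\xi_{ij}+t_i+t_j),\qquad \xi_{ij}=\tx_i\cdot\tx_j/\sqrt d,\quad t_i=m\cdot\tx_i/\sqrt d .
\end{equation}
By (M), the $\zeta_l$ and all these variables except $t_0$ have bounded conditional moments given $x$, uniformly in $x$.

\begin{Lemma}\label{lem:J}
For $\eta>0$ there is a compact set of invertible $3\times3$ matrices, depending only on $K$ and $\eta$, that contains $J$ with probability at least $1-\eta$ whenever $d\ge d_0(K,\eta)$.
\end{Lemma}

\begin{proof}
Take any sequence of $K$-regular models with $d\to\infty$. Pass to a subsequence along which the ten variables $(\xi_{ij},t_i)$ of the partners converge in law and $\tr\Sigma^2/d\to s^2>0$. By tightness and the portmanteau theorem, it suffices to show that $\det J\ne0$ almost surely in the limit.

By Lemma \ref{lem:cov}, $\xi_{12}$ differs from $z(x_1)\cdot\Sigma\tx_2/\sqrt d$ by $O(d^{-1/2})$ in $L^2$. Let $h$ be a smooth, compactly supported function of the ten variables. Integration by parts in $x_1$ gives
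\[
\E[\xi_{12}h]=\frac1d\,\E\Big[\tx_2^\top\Sigma P(x_1)\Big(\sum_{j=2}^4\frac{\partial h}{\partial\xi_{1j}}\tx_j+\frac{\partial h}{\partial t_1}m\Big)\Big]+o(1)=s^2\,\E\frac{\partial h}{\partial\xi_{12}}+o(1),
\]
where the second step applies (M) to $\tx_2$. By Stein's characterization of the normal law, the limit of $\xi_{12}$ is $\mathcal N(0,s^2)$ and is independent of the other nine variables. The same holds for every pair. So the six variables $\xi_{ij}+t_i+t_j$ have an absolutely continuous limit law. By \eqref{eq:gram}, $\det J$ is a fixed polynomial in them, and the rectangle shows that this polynomial is nonzero.
\end{proof}

The second step lifts $\varphi$ to five observations. Orthogonality to quadratics cancels the motion of the partners exactly.

\begin{Lemma}\label{lem:psi}
Let $\varphi$ be a smooth antisymmetric matrix function with entries orthogonal to $\Pol_2$. There is $\psi$ such that $\|\A\psi\|\lesssim\|\varphi\|_W$ and $\E[g^\oplus\A\psi]=-\E\langle\varphi,Rg\rangle$ for all smooth $g$.
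\end{Lemma}

\begin{proof}
\emph{Construction.} For antisymmetric $\theta$, the variable $y_1^\top\theta y_2$ is a fixed nonzero combination of the orthogonal variables $\tx_i^\top\theta\tx_j$, $1\le i<j\le4$. Its second moment is of order $|\theta|^2$ by Lemma \ref{lem:cov}, and its fourth moment is $O(|\theta|^4)$ by (M). Let $\chi=\chi(J)\in[0,1]$ be smooth, compactly supported in the invertible matrices, and equal to one on the set of Lemma \ref{lem:J}. Define an operator $\mathcal C$ on antisymmetric matrices by
\[
\langle\mathcal C\theta,\theta'\rangle=\E[\chi\,(y_1^\top\theta y_2)(y_1^\top\theta'y_2)] .
\]
If $\eta=\eta(K)$ is small, the Cauchy-Schwarz inequality shows that $\mathcal C$ has an inverse of norm $O(1)$. Put
\[
\theta(x)=\mathcal C^{-1}\varphi(x),\qquad \omega=y_1^\top\theta(x)y_2,\qquad \psi=\chi\omega .
\]
Since $Vq^{\otimes5}=0$, we have $\E[g^\oplus\A\psi]=-\E[\psi Vg^\oplus]$. For fixed partners, $\psi$ is orthogonal to $\Pol_2$ as a function of $x$. By \eqref{eq:key}, only $V\{g(x)\}$ contributes, and it contributes $-\E\langle\mathcal C\theta,Rg\rangle$. This proves the identity.

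\emph{Norm.} Extend $\theta$ to be constant along rays. Then
\begin{equation}\label{eq:split}
\A\psi=\omega\A\chi+\chi\sum_lo_lO_l\omega+\chi\zeta_2Y_1\omega-\chi\zeta_1Y_2\omega .
\end{equation}
Let $\gamma$ and $\gamma_0$ be the vectors of values of fixed bases of $\G$ and $\G_0$. By \eqref{eq:V} and the invariance properties of these spaces,
\[
|\A\chi|+\chi|o|\lesssim|\zeta|\,|\gamma|\,(1+|\gamma_0|).
\]
Given $x$, the right side has $L^4$ norm $O(1+|t_0|)$, while $\omega$ and $O_l\omega$ have $L^4$ norm $O(|\theta(x)|)$. By (U), the first two terms of \eqref{eq:split} have norm $O(\|\theta\|_W)$.

For the third term,
\[
Y_1\omega=\sum_a(y_1)_a\;y_1^\top(\partial_a\theta)y_2-\tx^\top\theta y_2+(y_0-m)^\top\theta y_2 .
\]
Expand in $\tx_1,\dots,\tx_4$. By antisymmetry, the two vectors on either side of $\theta$ or $\partial_a\theta$ have different indices. In the first sum, write each repeated factor $\tx_j\tx_j^\top$ as $(\tx_j\tx_j^\top-\Sigma)+\Sigma$. Put $w_k=\sum_{a,b}\Sigma_{ab}\partial_a\theta_{bk}$. The $\Sigma$ terms sum to $\frac34w\cdot y_2$ when the first and second indices agree, and to $\frac14w\cdot y_2$ when the first and third agree. All remaining terms are multilinear forms as in (M). Hence
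\[
Y_1\omega=(w-\theta^\top\tx)\cdot y_2+\mathrm{rem},
\]
where, given $x$, the remainder has $L^4$ norm $O(|\theta|+|\nabla\theta|)$.

Although $w$ and $\theta^\top\tx$ may each be large, their difference is nearly a divergence:
\[
(w-\theta^\top\tx)_k=\delta(\Sigma\theta e_k)+r\cdot\theta e_k .
\]
By \eqref{eq:div}, (U) and Lemma \ref{lem:cov}, $\|w-\theta^\top\tx\|\lesssim\|\theta\|_W$. The conditional Cauchy-Schwarz inequality and (M) now give $\|\zeta_2Y_1\omega\|\lesssim\|\theta\|_W$. The fourth term of \eqref{eq:split} is handled by exchanging $y_1$ and $y_2$. Finally, $\|\theta\|_W\lesssim\|\varphi\|_W$.
\end{proof}

\subsection{The Dimension-free Bound}

\begin{Theorem}[Spectral gap]\label{th:gap}
For each $K$ there is $c(K)>0$ such that, for every $d\ge2$, every $K$-regular $q$ and every $g\in L^2(q)$,
\[
c(K)\dist_q(g,\Pol_2)\le\|(1-\Pi)g^\oplus\|_{L^2(q^{\otimes5})}\le\sqrt5\,\dist_q(g,\Pol_2).
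\]
\end{Theorem}

\begin{proof}
Quadratics do not affect any of the three quantities, so we may take $g\perp\Pol_2$. The upper bound is then immediate. For the lower bound we may take $g$ smooth. If $d\ge d_0(K)$, Lemmas \ref{lem:phi} and \ref{lem:psi} and the identity $\Pi\A\psi=0$ give
\[
\|g\|^2\le-\E[g^\oplus\A\psi]=-\E[\{(1-\Pi)g^\oplus\}\A\psi]\lesssim\|(1-\Pi)g^\oplus\|\,\|g\|.
\]

If $d<d_0(K)$, then $q$ is bounded above and below in terms of $K$. Both quantities are distances to subspaces, so it suffices to treat $q\equiv1$, and constants may depend on $d$. Lemma \ref{lem:phi} then holds with $\varphi=Rh$, where $\delta\nabla h=-g$, because both operators preserve harmonic degree. Lemma \ref{lem:psi} holds too: a suitable $\chi$ exists since $\det J\ne0$ almost everywhere, and $\A\psi$ is a first-order expression in $\varphi$ with bounded coefficients. The same display completes the proof.
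\end{proof}

The bound extends to finite perturbations, with no smoothness or positivity assumption on $p$.

\begin{Corollary}\label{cor:hel}
There are $c_1(K),c_2(K)>0$ with the following property. If $H(p,q)\le c_1$ for some $K$-regular $q$, then
\[
c_2\,H(p,\FB)\le\CD(p)\le\sqrt5\,H(p,\FB).
\]
\end{Corollary}

\begin{proof}
As $\log q'$ tends to infinity in $\Pol_2$ modulo constants, $q'\in\FB$ concentrates on sets of vanishing measure, and $\int\sqrt{pq'}\,{\rm d}\sigma\to0$. So a closest element $q_*\in\FB$ exists. The upper bound follows from $\CD(p)\le H(p^{\otimes5},q_*^{\otimes5})$.

The density $q_*$ need not be $K$-regular, so we transfer the gap from $q$. Work in $L^2(\sigma)$ and define
\[
M_qw=(1-\Pi)\sum_iw(x_i)\prod_{j\ne i}\sqrt{q(x_j)} .
\]
By Theorem \ref{th:gap}, $M_q$ is bounded below by $c=c(K)$ on $(\sqrt q\,\Pol_2)^\perp$. The operator $M_{q_*}$ vanishes on $\sqrt{q_*}\,\Pol_2$. For small $c_1$, $\|M_q-M_{q_*}\|\le20H(q,q_*)\le40c_1\le c/2$. If $w\perp\sqrt{q_*}\,\Pol_2$ is a unit vector, then by counting dimensions $\sqrt{q_*}\,\Pol_2+\R w$ contains a unit vector $w'\perp\sqrt q\,\Pol_2$. Hence $\|M_{q_*}w\|\ge\|M_{q_*}w'\|\ge c/2$.

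Now write $\sqrt p=a\sqrt{q_*}+w$ with $w\perp\sqrt{q_*}$. Optimality of $q_*$ gives $w\perp\sqrt{q_*}\,\Pol_2$, and $H(p,\FB)/\sqrt2\le\|w\|\le H(p,\FB)$. Expanding the fifth tensor power gives
\[
\CD(p)\ge a^4\|M_{q_*}w\|-O(\|w\|^2),
\]
which proves the lower bound when $c_1$ is small.
\end{proof}

\section{GOODNESS-OF-FIT TESTING VIA COLLISIONS}\label{sec:test}

We observe $n$ independent points with density $p$ and test $H_0:p\in\FB$. Fix a level $\alpha$ and a type-II error $\beta>0$ with $\alpha+\beta<1$. The bootstrap size $B$ is such that $\alpha(B+1)$ is a positive integer.

\subsection{An Exact Wild Bootstrap}
Algorithm \ref{alg} takes a Hilbert-space-valued feature satisfying $\Delta(X',X)=-\Delta(X,X')$. The feature may depend on held-out observations. As in paired two-sample testing \cite{schrab}, a sign change of the feature corresponds to a swap.

\begin{algorithm}[ht]
\caption{Collision test}\label{alg}
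\begin{algorithmic}[1]
\STATE Group the observations into disjoint blocks $X_1,\dots,X_N$ of five.
\STATE Draw independent collisions $X_j'$ and set $\Delta_j=\Delta(X_j,X_j')$.
\STATE Set $S_0=\sum_{i\ne j}\langle\Delta_i,\Delta_j\rangle$.
\STATE For $t=1,\dots,B$, draw independent fair signs $W_{jt}$ and set $S_t=\sum_{i\ne j}W_{it}W_{jt}\langle\Delta_i,\Delta_j\rangle$.
\STATE Reject if $S_0$ is among the $\alpha(B+1)$ largest of $S_0,\dots,S_B$, with ties broken at random.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{th:level}
For every $d$, $N$ and $p\in\FB$, Algorithm \ref{alg} rejects with probability exactly $\alpha$. For general $p$ and a fixed bounded feature, let $\mu=\E\Delta_1$ and $\tau^2=\E\langle\Delta_1,\Delta_2\rangle^2$. If $\mu\ne0$ and $N\ge C(\alpha,\beta)\,\tau/|\mu|^2$, the power is at least $1-\beta$.
\end{Theorem}

\begin{proof}
Under $H_0$ each pair $(X_j,X_j')$ is exchangeable, so the $\Delta_j$ are independent and symmetric. Thus $S_0,\dots,S_B$ are exchangeable, which gives the level.

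In general, $\E S_0=N(N-1)|\mu|^2$ and $\E S_1^2\le2N^2\tau^2$. Since $\tau$ is the Hilbert-Schmidt norm of $\E[\Delta_1\otimes\Delta_1]$, we have $\E\langle\Delta_1,\mu\rangle^2\le\tau|\mu|^2$. Hence $\mathrm{Var}\,S_0\le2N^2\tau^2+4N^3\tau|\mu|^2$. Acceptance requires at least $\alpha(B+1)$ indices $t\ge1$ with $S_t\ge S_0$. By the Markov and Chebyshev inequalities, its probability is at most
\[
\frac{\Pr(S_1\ge S_0)}{\alpha}\le\frac{4(\E S_1^2+\mathrm{Var}\,S_0)}{\alpha(\E S_0)^2},
\]
which is at most $\beta$ under the stated condition.
\end{proof}

\subsection{Power against a Given Alternative}
For an alternative $p$ known up to normalization, use
\begin{equation}\label{eq:lr}
\Delta(X,X')=\frac{p^{\otimes5}(X)-p^{\otimes5}(X')}{p^{\otimes5}(X)+p^{\otimes5}(X')},\qquad 0/0=0 .
\end{equation}

\begin{Theorem}\label{th:simple}
Let $p\notin\FB$ be within Hellinger distance $c_1(K)$ of a $K$-regular density. The exact test with feature \eqref{eq:lr} has power at least $1-\beta$ at $p$ when
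\[
n\ge C(K,\alpha,\beta)/H(p,\FB)^2 .
\]
Any level-$\alpha$ test with this power needs $n\ge(1-\alpha-\beta)^2/H(p,\FB)^2$, even if the null hypothesis is reduced to the member of $\FB$ closest to $p$.
\end{Theorem}

\begin{proof}
Let $\nu$ be the law of $(X,X')$ for uniform data, which is symmetric. Put $\pi=p^{\otimes5}(X)$ and $\pi'=p^{\otimes5}(X')$. Under $p$ the pair has law $\pi\,{\rm d}\nu$, so
\[
\mu=\tau=\frac12\int\frac{(\pi-\pi')^2}{\pi+\pi'}\,{\rm d}\nu\ge\frac12\int(\sqrt\pi-\sqrt{\pi'})^2\,{\rm d}\nu=\CD(p)^2 .
\]
Apply Corollary \ref{cor:hel} and Theorem \ref{th:level}. The lower bound holds because the total variation distance between $p^{\otimes n}$ and $q_*^{\otimes n}$ is at most $\sqrt n\,H(p,q_*)$.
\end{proof}

\subsection{Kernel Choice and Minimax Power}
When no alternative is specified, take a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$ and use
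\[
\Delta(X,X')=\sum_{i=0}^4\{k(x_i,\cdot)-k(x_i',\cdot)\}.
\]
Our main choice is a centered version of the von Mises-Fisher kernel used in \cite{xu},
\begin{equation}\label{eq:ker}
k(x,y)=\exp\{(x-\hat m)\cdot(y-\hat m)/\sqrt d\},
\end{equation}
where $\hat m$ is the mean of $\lceil\sqrt d\rceil$ held-out observations. On the unit sphere this corresponds to concentration $\sqrt d$.

The resulting test is consistent against every $p\notin\FB$ of finite entropy. To see this, let $p'$ be the common marginal density of the points of $X'$. Superadditivity of entropy, Jensen's inequality and Theorem \ref{th:stein} give $5\Ent(p')\le\Ent(\Pi p^{\otimes5})<5\Ent(p)$, with entropies taken relative to uniform measure. So $p'\ne p$, and $\mu\ne0$ because $\mathcal H$ contains all polynomials. Theorem \ref{th:level} then applies.

For $L\ge3$, let $\mathcal M(K,L,\varepsilon)$ consist of the densities $p=qe^f$ such that
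\[
q\text{ is $K$-regular},\quad \sup|f|\le K,\quad \dist_q(f,\Pol_2)\ge\varepsilon,\quad \dist_q(f,\Pol_L)\le\eta\dist_q(f,\Pol_2).
\]
Here $\eta=\eta(K)\in(0,1)$ is a small constant fixed in the proof. The tests know neither $q$ nor $f$.

\begin{Theorem}[Minimax sample size]\label{th:minimax}
\begin{enumerate}
\item For every $d\ge2$ and $L\ge3$, the exact test with kernel \eqref{eq:ker} has power at least $1-\beta$ on $\mathcal M(K,L,\varepsilon)$ when $n\ge C(K,L,\alpha,\beta)\,d^{L/2}/\varepsilon^2$.
\item The exact test with the reproducing kernel of $\Pol_L\subset L^2(\sigma)$ has this power when $n\ge C(K,d,\alpha,\beta)\sqrt{\dim\Pol_L}/\varepsilon^2$.
\item Let $\varepsilon\le\varepsilon_0(K)$. Any test with this power whose level at the uniform density is at most $\alpha$ needs $n\ge c(\alpha,\beta)\sqrt{\dim\Pol_L}/\varepsilon^2$.
\end{enumerate}
\end{Theorem}

For fixed $L$, $\dim\Pol_L$ is of order $d^L$. So part 1 has the optimal order in $(d,\varepsilon)$, and part 2 has the optimal order in $(L,\varepsilon)$.

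\begin{proof}
\emph{Signal and noise.} Let $\rho=\dist_q(f,\Pol_2)$. For a function $w$, put $\Delta w=w^\oplus(X)-w^\oplus(X')$. By symmetry,
\[
\E_p\Delta w=\tfrac12\E_q\big[(e^{f^\oplus(X)}-e^{f^\oplus(X')})\Delta w\big],\qquad \E_q(\Delta w)^2=2\|(1-\Pi)w^\oplus\|^2 .
\]
Since $|f|\le K$, Theorem \ref{th:gap} gives $\E_p\Delta f\gtrsim\rho^2$ and $|\E_p\Delta w|\lesssim\rho\|w\|$, with constants depending only on $K$. Let $h$ be the projection of $f$ on $\Pol_L\ominus\Pol_2$ in $L^2(q)$. Then $\|h\|\le\rho$, and $\langle\mu,h\rangle_{\mathcal H}=\E_p\Delta h\gtrsim\rho^2$ if $\eta(K)$ is small. Every point of $X$ or $X'$ has density at most $e^{5K}q$. Therefore
\begin{equation}\label{eq:sn}
|\mu|\gtrsim\rho^2/\|h\|_{\mathcal H},\qquad \tau^2\lesssim\E_{q\otimes q}[k^2].
\end{equation}

\emph{Part 2.} For fixed $d$, $q$ is bounded above and below. So $\|h\|_{\mathcal H}\lesssim\rho$ and $\E_{q\otimes q}[k^2]\lesssim\dim\Pol_L$. Apply \eqref{eq:sn} and Theorem \ref{th:level}.

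\emph{Part 1.} Constants may now depend on $K$, $L$ and $\beta$. We have $|\E_px-m|\lesssim1$ by (M), and $\E|\hat m-\E_px|^2\le\sqrt d$. So $|\hat m-m|^2\lesssim\sqrt d$ with probability at least $1-\beta/2$. Fix such an $\hat m$. For independent $x,y\sim q$, let
\[
Z=\frac{(x-\hat m)\cdot(y-\hat m)}{\sqrt d}=\frac{\tx\cdot(y-\hat m)+(m-\hat m)\cdot\tilde y+|m-\hat m|^2}{\sqrt d}.
\]
Since $|y-\hat m|\le2\sqrt d$, sub-Gaussian concentration, first in $x$ and then in $y$, gives $\E e^{2|Z|}\lesssim1$. Thus $\tau\lesssim1$. Also, for a tensor $\theta$ of order $j$,
\begin{equation}\label{eq:mono}
\|\langle\theta,(x-\hat m)^{\otimes j}\rangle\|^2\le|\theta|^2\,|\E(x-\hat m)^{\otimes2j}|=|\theta|^2(d^j\,\E Z^{2j})^{1/2}\lesssim d^{j/2}|\theta|^2 .
\end{equation}

We claim that $\|h\|_{\mathcal H}\lesssim d^{L/4}\|h\|$ for all $h\in\Pol_L$. For bounded $d$ this is equivalence of norms in finite dimension. For large $d$ we use induction on $L$, starting from the constants. By Lemma \ref{lem:poly}, there is $G=\langle\theta,(x-\hat m)^{\otimes L}\rangle$ with $|\theta|\lesssim\|h\|$ and $h-G\in\Pol_{L-1}$. The power series of \eqref{eq:ker} gives $\|G\|_{\mathcal H}^2\le L!\,d^{L/2}|\theta|^2$.

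Subtract from $G$ the polynomial of degree less than $j$ that matches the means of its derivatives of order less than $j$. Applying the Poincar\'e inequality $j$ times, and then \eqref{eq:mono}, we get
\[
\dist_q(G,\Pol_{j-1})\lesssim\|D^jG\|\lesssim d^{(L-j)/4}\|h\| .
\]
So for $j<L$, the component of $h-G$ in $\Pol_j\ominus\Pol_{j-1}$ has norm $O(d^{(L-j)/4}\|h\|)$. By induction its $\mathcal H$ norm is $O(d^{L/4}\|h\|)$. This proves the claim. Now \eqref{eq:sn} gives $|\mu|^2\gtrsim\varepsilon^2d^{-L/2}$, and Theorem \ref{th:level} applies with $\beta/2$ in place of $\beta$.

\emph{Part 3.} We use the second moment method of Ingster \cite{ingster}, with $q\equiv1$. Let $h$ be uniform on the unit sphere of $\Pol_L\ominus\Pol_2$. The dimension $\ell$ of this space is at least an absolute constant times $\dim\Pol_L$. Let $u_h$ be $h$ truncated to $[-M,M]$ and then centered. The map $h\mapsto u_h$ is odd and 1-Lipschitz in $L^2(\sigma)$.

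Rotation invariance gives $\E\int h^4{\rm d}\sigma\le3$. So the symmetric event $\mathcal E=\{\int h^4{\rm d}\sigma\le6\}$ has probability at least $1/2$. On $\mathcal E$ we have $\|h-u_h\|\le\sqrt6/M$, and for small $\varepsilon$ the density $p_h=1+2\varepsilon u_h$ satisfies
\[
\|\log p_h-2\varepsilon h\|\le2\sqrt6\,\varepsilon/M+O(\varepsilon^2M^2).
\]
Choosing $M$ large and then $\varepsilon_0$ small makes this at most $\eta\varepsilon$. Hence $p_h\in\mathcal M(K,L,\varepsilon)$ on $\mathcal E$.

Mix $p_h^{\otimes n}$ over $h$ conditioned on $\mathcal E$, and let $h'$ be an independent copy of $h$. The $\chi^2$ divergence of the mixture from $\sigma^{\otimes n}$ is
\begin{align*}
\E\big[(1+4\varepsilon^2\langle u_h,u_{h'}\rangle)^n-1\mid h,h'\in\mathcal E\big]&\le4\,\E\big[\cosh(4n\varepsilon^2\langle u_h,u_{h'}\rangle)-1\big]\\
&\le4\,(e^{Cn^2\varepsilon^4/\ell}-1).
\end{align*}
The last step is L\'evy's concentration inequality for the odd 1-Lipschitz function $h\mapsto\langle u_h,u_{h'}\rangle$. If $n\varepsilon^2/\sqrt\ell$ is small, the total variation distance is less than $1-\alpha-\beta$, so no test has the required level and power.
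\end{proof}

Part 2 also covers Sobolev alternatives in fixed dimension. If $f$ is bounded and lies in a Sobolev ball of smoothness $s$, then $\dist_q(f,\Pol_L)\lesssim L^{-s}$. Taking $L$ of order $\varepsilon^{-1/s}$ gives the separation $\varepsilon\asymp n^{-2s/(4s+d-1)}$. This is the classical rate for a fully specified null in $d-1$ dimensions \cite{ingster}.

\section{CONCLUSION}\label{sec:conc}

Applied to five observations at once, Stokes' theorem eliminates the parameters of the Fisher-Bingham model along with its normalizing constant. The resulting tests have exact level on the whole family. Against the perturbations of regular models in Theorems \ref{th:simple} and \ref{th:minimax}, their sample sizes are optimal up to constants.

The dimension-free constants depend on the regularity bound $K$. They do not cover concentrations of larger order than $d$, or models with well-separated modes in high dimension. Corollary \ref{cor:hel} is proved only in a fixed Hellinger neighborhood of the regular models. We have treated the two-dimensional draw in a collision as exact, and we report no simulations. Removing these restrictions, and finding the corresponding block size on Stiefel manifolds, are natural next problems.

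\end{document}
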